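# Dini derivative and short proofs of the characterizations of Lipschitz and convex functions on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira characterized Lipschitz functions and convex functions on a complete finite dimensional Riemannian manifold by means of the lower Dini derivative. Both theorems are derived here from one observation about the point where a graph leaves a smooth barrier. The proof of the convexity theorem needs no mean value theorem, no continuity and no separate study of the domain. It therefore applies to every proper lower semicontinuous function, without the local Lipschitz hypothesis of the original statement.

*Keywords:* Dini derivative; Convex functions; Lipschitz functions; Lower semicontinuity; Riemannian manifolds

## 1. Introduction

A basic task of nonsmooth analysis is to recognize global properties of a function from its one-sided derivatives. In linear spaces this was done for the Lipschitz property by Clarke, Stern and Wolenski [1], and for convexity by Luc and Swaminathan [7], among others. On complete Riemannian manifolds, Ferreira [3] proved two such theorems for a lower semicontinuous function $f$ with lower Dini derivative $f'$:

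- $f$ is Lipschitz of rank $L$ on an open convex set if and only if $|f'(p,v)|\le L\|v\|$ on that set [3, Theorem 1].
- If $f$ is locally Lipschitz on its domain, then $f$ is convex if and only if $f'$ is nondecreasing along minimal geodesics with end points in the domain [3, Theorem 2].

The purpose of this paper is to give short, self-contained proofs of both, and to remove the local Lipschitz hypothesis from the second.

In [3], the first theorem is obtained by minimizing a penalized function on a small ball and then passing from local to global estimates. The second follows the usual mean value scheme. It uses an upper and a lower mean value inequality, a chain rule obtained from Jacobi fields, and a separate proof that the domain is convex. The chain rule is easily avoided, but the scheme itself depends on continuity, since one of the two inequalities is false for lower semicontinuous functions (Example 2). Our argument is different. Wherever $f$ lies above a slightly bent chord, monotonicity forces the difference to have a strict local minimum. The set of such points is thus both open and countable, so it is empty.

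The ingredients are classical. Taking the last point of a level set is the device behind Zygmund's monotonicity criterion. This criterion and the countability of strict local extrema can be found in Saks [9]. Bending a chord by a parabola goes back to Schwarz. Our Lemma 1 is a close relative of the mean value inequality for semicontinuous functions of Diewert [2]; see Lassonde [5, Proposition 1] for a short proof with extended real values. Applied along a geodesic, that inequality gives the Lipschitz theorem about as quickly as we do, so for that theorem we claim a simplification only with respect to [3]. The main contribution is the proof of the convexity theorem. The open set on which a lower semicontinuous function exceeds a chord is also used by Leonetti [6], for a criterion that involves no derivatives. Hosseini [4] treats lower semicontinuous convex functions on Hadamard manifolds, using subdifferentials and an approximate mean value theorem.

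Section 1.1 fixes the notation and Section 2 contains the two elementary lemmas. Lipschitz functions are treated in Section 3 and convex functions in Section 4. Section 5 discusses variants of the hypotheses.

### 1.1. Notation and auxiliary results

Throughout, $M$ is a connected, complete, finite dimensional Riemannian manifold with distance $d$. Geodesics have constant speed and are defined on all of $\mathbb R$. A geodesic $\gamma$ is *minimal* on $[a,b]$ if its length there equals $d(\gamma(a),\gamma(b))$. Minimality is preserved by restriction and by affine changes of parameter, including reversal. We use two standard facts, see [8]:

- Any two points are joined by a minimal geodesic (Hopf–Rinow).
- Given a geodesic $\gamma$ and $t\in\mathbb R$, $\gamma$ is minimal on $[t-\delta,t+\delta]$ for all small $\delta>0$.

A set is *convex* if it contains every minimal geodesic joining two of its points. We write $\mathcal F$ for the class of lower semicontinuous functions $f:M\to(-\infty,+\infty]$ whose domain $\operatorname{dom}(f)=\{p: f(p)<+\infty\}$ is nonempty. All the definitions below agree with those of [3].

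## 2. Dini derivative

In this section we express the Dini derivative in one real variable and prove the two facts that we need about functions on the line.

**Definition 1.** Let $f\in\mathcal F$, $p\in M$ and $v\in T_pM$. The *lower Dini derivative* is

$$f'(p,v)=\liminf_{s\to0^+}\frac{f(\exp_p sv)-f(p)}{s}$$

for $p\in\operatorname{dom}(f)$, and $f'(p,v)=-\infty$ for $p\notin\operatorname{dom}(f)$.

Likewise, for $u:\mathbb R\to(-\infty,+\infty]$ we put

$$Du(t)=\liminf_{s\to t^+}\frac{u(s)-u(t)}{s-t}$$

if $u(t)$ is finite, and $Du(t)=-\infty$ otherwise. A geodesic $\gamma$ satisfies $\gamma(t+s)=\exp_{\gamma(t)}s\gamma'(t)$. So, directly from the definitions,

$$D(f\circ\gamma)(t)=f'(\gamma(t),\gamma'(t)),\qquad t\in\mathbb R. \tag{1}$$

**Lemma 1.** *Let $u:\mathbb R\to(-\infty,+\infty]$ be lower semicontinuous and let $g:\mathbb R\to\mathbb R$ be differentiable. If $a<b$, $u(a)\le g(a)$ and $u(b)>g(b)$, then $Du(c)\ge g'(c)$ for some $c\in[a,b)$.*

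**Proof.** Let $c$ be the largest element of the nonempty closed set $\{t\in[a,b]:u(t)\le g(t)\}$. Then $c<b$, $u(c)$ is finite, and $u(s)-u(c)>g(s)-g(c)$ for all $s\in(c,b]$. Divide by $s-c$ and let $s\to c^+$. □

We call $t$ a *strict local minimizer* of $h$ if $h(s)>h(t)$ for all $s\ne t$ near $t$.

**Lemma 2.** *A function $h:\mathbb R\to(-\infty,+\infty]$ has at most countably many strict local minimizers.*

**Proof.** Each of them is the unique minimizer of $h$ on some interval with rational end points. □

## 3. Characterization for Lipschitz functions

In this section the barrier $g$ of Lemma 1 is a straight line.

**Definition 2.** A function $f\in\mathcal F$ is *Lipschitz of rank $L\ge0$* on $U$ if $U\subset\operatorname{dom}(f)$ and $|f(p)-f(q)|\le L\,d(p,q)$ for all $p,q\in U$.

**Theorem 1.** *Let $f\in\mathcal F$, let $U\subset M$ be open and convex, and let $L\ge 0$. The function $f$ is Lipschitz of rank $L$ on $U$ if and only if*

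$$|f'(p,v)|\le L\|v\|\qquad\text{for all } p\in U,\ v\in T_pM. \tag{2}$$

**Proof.** If $f$ is Lipschitz of rank $L$ on $U$ and $p\in U$, then $|f(\exp_p sv)-f(p)|\le Ls\|v\|$ for small $s>0$. This gives (2).

Conversely, assume (2). Then $U\subset \operatorname{dom}(f)$ by Definition 1. Given $p,q\in U$, take a minimal geodesic $\gamma:[0,1]\to U$ from $p$ to $q$ and a number $K>L\,d(p,q)$. Put $u=f\circ\gamma$ and $g(t)=f(p)+Kt$. Since $\|\gamma'\|=d(p,q)$, (1) and (2) give $Du<K=g'$ on $[0,1]$. As $u(0)=g(0)$, Lemma 1 forces $u(1)\le g(1)$, that is, $f(q)\le f(p)+K$. Now let $K$ decrease to $L\,d(p,q)$, and then exchange $p$ and $q$. □

## 4. Characterization for convex functions

In this section the barrier is a concave parabola. No regularity is assumed beyond lower semicontinuity.

**Definition 3.** A function $f\in\mathcal F$ is *convex* if $f\circ\gamma$ is convex on $[a,b]$ for every minimal geodesic $\gamma:[a,b]\to M$.

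**Definition 4.** The derivative $f'$ is *monotone* if $t\mapsto f'(\gamma(t),\gamma'(t))\in[-\infty,+\infty]$ is nondecreasing on $[a,b]$ for every minimal geodesic $\gamma:[a,b]\to M$ with end points in $\operatorname{dom}(f)$.

**Theorem 2.** *A function $f\in\mathcal F$ is convex if and only if $f'$ is monotone.*

**Proof.** Suppose that $f'$ is monotone. Let $\gamma:[0,1]\to M$ be a minimal geodesic and put $u=f\circ\gamma$. Since subarcs of minimal geodesics are minimal, it suffices to prove that $u(t)\le(1-t)u(0)+tu(1)$ on $(0,1)$. We may assume that $u(0)$ and $u(1)$ are finite. Fix $\varepsilon>0$ and set

$$g(t)=(1-t)u(0)+tu(1)+\varepsilon t(1-t),\qquad G=\{t\in(0,1):u(t)>g(t)\}.$$

Let $t\in G$. Lemma 1 on $[0,t]$ gives $c\in[0,t)$ with $Du(c)\ge g'(c)$. By (1), $Du$ is nondecreasing on $[0,1]$, while $g'$ is strictly decreasing. Hence

$$Du(t)\ge Du(c)\ge g'(c)>g'(t). \tag{3}$$

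So $u(t)$ is finite, and $(u-g)(s)>(u-g)(t)$ for all $s>t$ near $t$. Passing to the minimal geodesic $s\mapsto\gamma(1-s)$ replaces $u$, $g$ and $t$ by $u(1-\cdot)$, $g(1-\cdot)$ and $1-t$. The same inequality therefore holds for all $s<t$ near $t$.

Thus every point of $G$ is a strict local minimizer of $u-g$, and $G$ is countable by Lemma 2. But $G$ is open, because $u$ is lower semicontinuous. Hence $G$ is empty, and letting $\varepsilon\to0^+$ gives the required inequality.

Conversely, suppose that $f$ is convex. Let $\gamma:[a,b]\to M$ be a minimal geodesic with end points in $\operatorname{dom}(f)$, so that $u=f\circ\gamma$ is convex and finite on $[a,b]$. Take $a\le s<t\le b$. For small $\delta\in(0,t-s)$, $\gamma$ is also minimal on $[t-\delta,t+\delta]$, even when $t=b$. Convexity of $u$ on $[s,t]$ and on $[t-\delta,t+\delta]$ gives

$$Du(s)\le\frac{u(t)-u(s)}{t-s}\le\frac{u(t)-u(t-\delta)}{\delta}\le\frac{u(t+\delta)-u(t)}{\delta},$$

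where the last term may be $+\infty$. Taking the lower limit as $\delta\to0^+$ yields $Du(s)\le Du(t)$. By (1), $f'$ is monotone. □

Theorem 2 of [3] is the case in which $f$ is Lipschitz on a ball around each point of its domain, which makes the domain open. The next examples show that the extension is proper, that the mean value scheme does not give it, and that semicontinuity cannot be dropped.

**Example 1.** Let $C\ne M$ be a nonempty closed convex set, and let $f=0$ on $C$ and $f=+\infty$ elsewhere. Then $f$ is a convex function in $\mathcal F$ whose domain is not open. It is covered by Theorem 2 but not by [3, Theorem 2].

**Example 2.** On $\mathbb R$, let $u(t)=1$ for $t<0$ and $u(t)=0$ for $t\ge0$. This function is lower semicontinuous and $Du\equiv0$. No $t$ satisfies $Du(t)\le (u(1)-u(-1))/2$, so one of the two mean value inequalities of [3, Corollary 5] fails without continuity. Since $u$ is not convex, the example also shows why our proof uses both orientations of a geodesic. In the reverse direction the derivative takes the values $0,+\infty,0$, in this order.

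**Example 3.** On $\mathbb R$, let $f=0$ at irrational points and $f(m/n)=-n$ for fractions in lowest terms with $n\ge1$. Then $f$ is unbounded below on every open interval, so it is not convex. The formula of Definition 1 gives $f'(p,v)=-\infty$ for all $p$ and all $v\ne0$. Hence $f'$ is constant along every geodesic.

## 5. Final remarks

The convention $f'=-\infty$ outside the domain is taken from [3], but the original theorems can be recovered without it. The proof of Theorem 1 obtains $f(q)\le f(p)+L\,d(p,q)$ using only the finiteness of $f(p)$ and the upper bound in (2) on $U\cap\operatorname{dom}(f)$. So, if $U$ meets $\operatorname{dom}(f)$, this one-sided bound already makes $f$ finite and Lipschitz of rank $L$ on $U$.

In Theorem 2, suppose that $\operatorname{dom}(f)$ is open, as in [3], and that monotonicity is required only among parameters where $u$ is finite. Then (3) and its reversed form hold on the open set $G\cap\{u<+\infty\}$, which is therefore empty. If $G$ contained a point $t$, this set would contain the points just to the right of the number $c$ constructed in Lemma 1 on $[0,t]$. So $G$ is again empty.

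Finally, monotonicity is often stated in a two-point form, as in [3, Definition 7] for Hadamard manifolds. On a general $M$ it reads

$$f'(\gamma(s),\gamma'(s))\le -f'(\gamma(t),-\gamma'(t)) \tag{4}$$

whenever $s<t$, the geodesic $\gamma$ is minimal on $[s,t]$, and $\gamma(s),\gamma(t)\in\operatorname{dom}(f)$. For $f\in\mathcal F$ this too is equivalent to convexity, by the familiar argument from linear spaces. If $f$ is convex, the slope of the chord lies between the two sides of (4). Conversely, if the set $G$ above contained a point, Lemma 1 applied from both ends would give $c<e$ in $[0,1]$ with

$$f'(\gamma(c),\gamma'(c))\ge g'(c)>g'(e)\ge -f'(\gamma(e),-\gamma'(e)),$$

contrary to (4). By Theorem 2, the two notions of monotonicity therefore coincide on $\mathcal F$.

## References

[1] F.H. Clarke, R.J. Stern, P.R. Wolenski, Subgradient criteria for monotonicity, the Lipschitz condition, and convexity, Canadian Journal of Mathematics 45 (6) (1993) 1167–1183.

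[2] W.E. Diewert, Alternative characterizations of six kinds of quasiconcavity in the nondifferentiable case with applications to nonsmooth programming, in: S. Schaible, W.T. Ziemba (Eds.), Generalized Concavity in Optimization and Economics, Academic Press, New York, 1981, pp. 51–93.

[3] O.P. Ferreira, Dini derivative and a characterization for Lipschitz and convex functions on Riemannian manifolds, Nonlinear Analysis 68 (2008) 1517–1528.

[4] S. Hosseini, Characterization of lower semicontinuous convex functions on Riemannian manifolds, INS Preprint No. 1610, Universität Bonn, 2016.

[5] M. Lassonde, Upper semismooth functions and the subdifferential determination property, arXiv:1703.03069, 2017.

[6] P. Leonetti, A characterization of convex functions, arXiv:1709.08611, 2017.

[7] D.T. Luc, S. Swaminathan, A characterization of convex functions, Nonlinear Analysis 20 (6) (1993) 697–701.

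[8] T. Sakai, Riemannian Geometry, Translations of Mathematical Monographs, vol. 149, American Mathematical Society, Providence, RI, 1996.

[9] S. Saks, Theory of the Integral, second ed., Monografie Matematyczne, vol. 7, Warszawa–Lwów, 1937.
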